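# Upgrading Nodes for Spanning Trees: An Approximability Classification by Excluded Minors and Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *upgrading MST problem* of Krumke et al., upgrading a node shortens the incident edges. One seeks a cheapest set of upgrades after which a minimum spanning tree weighs at most $D$. The problem is logarithmically hard to approximate, and we ask which network topologies are responsible for this. Our algorithms accept arbitrary nonnegative integer weights and costs, and never exceed $D$. We prove the following.

1. On graphs with no subdivision of $K_h$, there is a deterministic polynomial time $O(h^2)$-approximation algorithm.
2. On graphs excluding a fixed minor, in particular on planar graphs, there is a randomized polynomial time approximation scheme (PTAS).
3. Suppose that $\mathsf{NP}\ne\mathsf{RP}$ and allow randomized algorithms. On a graph class closed under topological minors, the problem has an FPTAS exactly when the class has bounded treewidth, a PTAS exactly when it excludes a minor, and a constant factor approximation exactly when it is not the class of all graphs.

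**Keywords.** Approximation algorithms, Node upgrading, Spanning trees, Graph minors, Local ratio.

## 1 Introduction and Problem Formulation

### 1.1 Motivation

Krumke, Marathe, Noltemeier, Ravi, Ravi, Sundaram and Wirth [KM+99] studied how to bring the weight of a minimum spanning tree (MST) down to a prescribed bound by paying for upgrades at nodes. They obtained an $O(\log n)$-approximation when the edge weights lie in an interval of polynomial length, and they proved a logarithmic lower bound. Their hard instances consist of an arbitrary graph and a universal node. Physical networks are usually far more restricted. On which topologies does the logarithm disappear, and on which can one come arbitrarily close to the optimum?

The answer does not follow from what is known about domination. An upgrade is local, but its benefit is not, since a shortened edge may displace a tree edge far away. One node may matter at many weight scales. Moreover, the bound on the weight leaves no room for the small errors that decomposition methods introduce. We answer both questions for all graph classes closed under topological minors.

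### 1.2 Preliminary Definitions

#### 1.2.1 Node upgrade model

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Each node $v$ has an integer cost $c(v)\ge0$, and each edge $e$ has integer weights $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. After a set $W\subseteq V$ is upgraded, the edge $e$ weighs $d_W(e):=d_{|W\cap e|}(e)$.

#### 1.2.2 Background: Graph Classes and Approximation

A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. A class *excludes a minor* if some graph is a minor of none of its members. We write $\mathrm{tw}$ for treewidth.

An algorithm has *performance* $(\alpha,1)$ if it obeys the weight bound and spends at most $\alpha$ times the optimum cost. A randomized algorithm must always obey the bound, and must meet the cost guarantee with probability at least $1/2$. Repetition amplifies this probability.

### 1.3 Problem Definition

**Definition 1 (Upgrading MST Problem [KM+99])** *Given $G$, $c$, $d_0,d_1,d_2$ and an integer $D$, find a set $W$ of minimum cost with $\mathrm{MST}(G,d_W)\le D$.*

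Feasibility is tested by taking $W=V$, so we assume it. The optimum cost is denoted by $\mathrm{OPT}$. We work with a slightly more general formulation.

**Definition 2 (Network)** *A* network *is a connected graph with node costs and a set of* links. *A link $f$ lies on an edge, has an integer weight $d(f)\ge0$, and* requires *a subset $R(f)$ of its two ends. Every edge carries a link that requires nothing.*

For a set $F$ of links, put $R(F):=\bigcup_{f\in F}R(f)$ and $c(F):=c(R(F))$. A *tree* of a network is a spanning tree made of links. We seek a tree $T$ with $d(T)\le D$ that minimizes $c(T)$. Definition 1 is the case in which, for every edge $e$ and every $A\subseteq e$, there is a link of weight $d_{|A|}(e)$ requiring $A$. To *forbid* a node is to delete the links that require it.

## 2 Summary of Results and Related Work

### 2.1 Summary of Results

1. Graphs with no subdivision of $K_h$ admit a deterministic algorithm with performance $(O(h^2),1)$ (Theorem 5).
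2. For fixed $h$ and $\varepsilon>0$, graphs with no $K_h$ minor admit a randomized polynomial time algorithm with performance $(1+\varepsilon,1)$ (Theorem 12).
3. If $\mathsf{NP}\ne\mathsf{RP}$, every class closed under topological minors behaves as in the following table (Theorem 19).

| Class | Example | Achievable | Not achievable |
|---|---|---|---|
| bounded treewidth | series-parallel graphs | FPTAS | |
| unbounded treewidth, excludes a minor | planar graphs | randomized PTAS | FPTAS |
| excludes no minor, omits some graph | maximum degree 3 | constant factor | PTAS |
| all graphs | | | constant factor |

### 2.2 Related Work

Node upgrading was introduced by Paik and Sahni [PS95]. For the problem of Definition 1, we know of no earlier constant factor approximation, even on planar graphs. Computational methods are studied in [AS17]. The bottleneck version [KN+99] is equivalent to the special case with weights in $\{0,1\}$ and $D=0$.

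That special case is a network activation problem. Fukunaga and Maehara [FM17], building on [DHK14], give a constant factor for Steiner tree activation on minor-free graphs. Their problem has no constraint on total weight. Belgi and Nutov [BN26] treat node-weighted group Steiner trees under excluded subdivisions, and the connectivity argument in our Lemma 6 also occurs in their Section 8. Our first algorithm uses the local ratio method [BE85], with prices in the style of submodular covering [Fuj99]. It handles the weight bound by Lagrangian relaxation, as in [JV01, BLS18].

The closest predecessor of our approximation scheme is the work of Cohen-Addad et al. [CC+16] on weighted connected domination in graphs of bounded genus. We take from them the idea of buying a small part of an approximate solution to obtain separators of logarithmic complexity. We also use Baker's layering [Bak94] in the form given by Grohe [Gro03].

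Hierarchies with several alternative decompositions appear in [Coh22], and embeddings into logarithmic treewidth in [Le26]. Those methods approximate lengths, whereas we must keep the bound $D$ exactly.

## 3 Exchanging Links between Trees

Let $F$ be a set of links that connects $V$, and let $S$ be any collection of links or node pairs. Write $m(F,S)$ for the least weight of a subset of $F$ that, together with $S$, connects $V$. The next lemma is a variant of Lemmas 14 and 15 of [KM+99].

**Lemma 3** *Let $T=\{f_1,\dots,f_s\}$ be a multiset of links.*

*(a) If $F\subseteq F'$ and $S\subseteq S'$, then*
$$m(F,S)-m(F,S\cup T)\ge m(F',S')-m(F',S'\cup T).$$

*(b) Put $\theta(f_i):=d(f_i)+m(F,S\cup\{f_1,\dots,f_i\})-m(F,S\cup\{f_1,\dots,f_{i-1}\})$. Every $T'\subseteq T$ satisfies*
$$d(T')+m(F,S\cup T')\le m(F,S)+\theta(T'),$$
*with equality for $T'=T$.*

**Proof.** Let $\kappa$ count components on $V$, and let $F_t$ consist of the links of $F$ of weight at most $t$. Kruskal's algorithm gives
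$$m(F,S)=\sum_{t=0}^\infty\big(\kappa(S\cup F_t)-1\big).$$
The difference $\kappa(E')-\kappa(E'\cup T)$ does not increase when $E'$ grows, which proves (a). For (b), add the links of $T'$ in order of their indices and apply (a) to each. □

**Lemma 4** *Let $T_1,T_2$ be trees, let $p\ge1$ be an integer, and let every node of $R(T_2)$ cost at most $\beta$. In polynomial time one can find a tree $T$ with*
$$d(T)\le\Big(1-\frac1p\Big)d(T_1)+\frac1p\,d(T_2),\qquad c(T)\le c(T_1)+\frac2p\,c(T_2)+3\beta .$$

**Proof.** Root $T_2$, and list its links so that those with the same upper end are consecutive. Charge the cost of each node of $R(T_2)$ to the link above it and to the first link below it. The total charge is at most $2c(T_2)$, and no link receives more than $2\beta$. Hence the list can be cut into $p$ possibly empty intervals, each of charge at most $2c(T_2)/p+2\beta$.

Every node required by an interval is charged within it, except possibly the upper end of its first link. So each interval costs at most $2c(T_2)/p+3\beta$.

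Apply Lemma 3(b) with $F=T_1$, $S=\emptyset$ and $T=T_2$. Since $\theta(T_2)=d(T_2)-d(T_1)$, some interval has $\theta$-value at most $(d(T_2)-d(T_1))/p$. Complete it optimally with links of $T_1$. □

## 4 The Algorithm for Excluded Subdivisions

### 4.1 Overview and Performance Guarantee

**Theorem 5** *There is a deterministic polynomial time algorithm with performance $(O(h^2),1)$ on networks whose graph contains no subdivision of $K_h$.*

We first move the weight bound into the objective. We then shorten, at unit rate, all links that need no upgrade. At the same time, we lower the price of each node at a rate equal to the number of tree links it could displace. A node is bought when its price reaches zero, and unused nodes are discarded in reverse order. The analysis rests on a counting lemma.

### 4.2 Counting Incidences

**Lemma 6** *Let $G$ contain no subdivision of $K_h$, let $X\subseteq V$, and partition $V$ into $s$ connected parts. There are at most $40h^2(|X|+s)$ pairs $(v,C)$ such that $C$ is a part and $v\in X\setminus C$ has a neighbor in $C$.*

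**Proof.** Color the parts red or blue at random. For some coloring, at least a quarter of the pairs have $v$ in a red part and $C$ blue. These pairs are the edges of a bipartite graph on at most $|X|+s$ vertices. If the lemma fails, this graph has average degree above $20h^2$.

Average degree at least $4t$ forces a $t$-connected subgraph [Mad72], so there is a $5h^2$-connected subgraph. In it, choose $h$ vertices from $X$ and $h-1$ neighbors of each, with all these neighbors distinct. Deleting the $h$ chosen vertices leaves a $10\binom h2$-connected graph. In a $10t$-connected graph, any $t$ disjoint pairs can be joined by disjoint paths [TW05].

We thus obtain a subdivision of $K_h$ with branch vertices in $X$. Each blue part lies on at most one of its paths and can be replaced by a path of $G$ inside that part. This contradicts the assumption on $G$. □

### 4.3 A Local Ratio Argument

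Consider the following auxiliary problem. The edges of $G$ carry *base edges*, which connect $V$, and *offers*, each owned by one of its ends. All have rational lengths $l$, and the nodes have prices $y\ge0$. For a spanning tree $T$, let $y(T)$ be the total price of the distinct owners of its offers. Put $K:=120h^2$.

**Lemma 7** *If $G$ contains no subdivision of $K_h$, one can find in polynomial time a spanning tree $T$ such that $y(T)/K+l(T)\le y(T^*)+l(T^*)$ for every spanning tree $T^*$.*

**Proof.** Order all base edges and offers by length, with base edges first among ties. For $X\subseteq V$, let $T(X)$ be the tree that Kruskal's algorithm builds, in this order, from the base edges and the offers owned by $X$. We use the following property.

$(*)$ If $v\in X$, then every base edge of $T(X)$, and every offer of $v$ in $T(X)$, belongs to $T(\{v\})$.

Let $\rho(v)$ be the number of offers in $T(\{v\})$. Define $\rho(T)$ in the same way as $y(T)$. Suppose that $T=T(X)$ has $q$ offers. We claim that
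$$q\le\rho(T)\le Kq.\tag{1}$$
The left inequality follows from $(*)$. For the right one, assume $q\ge1$. The base edges of $T$ form $q+1$ components. Let $v$ be one of the at most $q$ owners. By $(*)$, the tree $T(\{v\})$ contains all these base edges. Its offers therefore lead from $v$ to distinct components that do not contain $v$. Lemma 6 gives $\rho(T)\le40h^2(2q+1)\le Kq$.

The algorithm applies the first of the following rules that is applicable.

1. If a node of price zero owns offers, turn them into base edges and recurse. This changes the value of no tree.
2. If $\rho\equiv0$, return $T(\emptyset)$. By $(*)$ it equals $T(V)$, so it has minimum length and price zero.
3. Choose the largest $\tau$ such that $y-\tau\rho\ge0$ and $\tau\le l(b)-l(o)$ whenever an offer $o$ is strictly shorter than a base edge $b$. Put $y':=y-\tau\rho$, and obtain $l'$ by subtracting $\tau$ from the length of every base edge. Recurse on $(y',l')$. If $X$ is the set of owners in the resulting tree, return $T:=T(X)$, computed in the present order.

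Consider rule 3. The present order is also nondecreasing for $l'$. Hence $T$ is no worse than the recursive answer in either $l'$ or $y'$, and it satisfies the lemma for $(y',l')$. We may assume that $T^*$ also has the form $T(X^*)$. If $T$ and $T^*$ have $q$ and $q^*$ offers, then (1) yields
$$\begin{aligned}
y(T)/K+l(T)&=y'(T)/K+l'(T)+\tau\big(\rho(T)/K+n-1-q\big)\\
&\le y'(T^*)+l'(T^*)+\tau(n-1)\\
&\le y'(T^*)+l'(T^*)+\tau\big(\rho(T^*)+n-1-q^*\big)\\
&=y(T^*)+l(T^*).
\end{aligned}$$

Rule 1 is used at most $n$ times. Each use of rule 3 either triggers rule 1 or reduces the number of pairs with $l(o)<l(b)$. So the number of steps is polynomial. The common denominator of the data grows only when a price becomes zero, and then by a factor of at most $n$. □

### 4.4 Meeting the Weight Bound

**Proof of Theorem 5.** The case $\mathrm{OPT}=0$ is one MST computation, so let $\mathrm{OPT}\ge1$. Guess the largest node cost $\beta\le\mathrm{OPT}$ in an optimum, and forbid all more expensive nodes. Here and below, guessing means trying all values and keeping the cheapest feasible result.

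Fix $\mu\ge0$. A link $f$ requiring nothing becomes a base edge of length $\mu d(f)$. Any other link gives each $v\in R(f)$ an offer of length $\mu d(f)+c(R(f)\setminus\{v\})$. Put $y:=c$.

Root an optimal tree, and let each link requiring both ends be owned by its upper end. Each node is the lower end of at most one link, so this tree has $y+l\le2\,\mathrm{OPT}+\mu D$. Lemma 7 therefore gives a tree $T$ with
$$c(T)/K+\mu\,(d(T)-D)\le2\,\mathrm{OPT}.\tag{2}$$

For $\mu=0$, take any tree of cost zero. It weighs more than $D$. For $\mu=2c(V)+1$, inequality (2) forces $d(T)\le D$. Bisection now gives multipliers $\mu_1<\mu_2$ and corresponding trees with $d(T_1)>D\ge d(T_2)$ and $(\mu_2-\mu_1)d(T_1)\le1$. Both trees satisfy (2) with $\mu=\mu_2$ and right-hand side $3\,\mathrm{OPT}$.

In particular, $c(T_1)\le3K\,\mathrm{OPT}$. Choose $b\in(0,1]$ with $(1-b)d(T_1)+b\,d(T_2)=D$. The same convex combination of the two inequalities gives $b\,c(T_2)\le3K\,\mathrm{OPT}$.

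Apply Lemma 4 with $p=\lfloor1/b\rfloor$. Since $b\le1/p\le2b$, the resulting tree weighs at most $D$ and costs at most $(15K+3)\mathrm{OPT}$. □

Binary search on $D$, as in Lemma 5 of [KM+99], gives the dual form.

**Corollary 8** *On the same networks, given $B\ge0$, one can find in polynomial time a tree of cost at most $(15K+3)B$ that is no heavier than any tree of cost at most $B$.* □

## 5 The Algorithm for Excluded Minors

### 5.1 Overview of the Algorithm

Throughout this section, $G$ has no $K_h$ minor, and constants may depend on $h$.

We cut the graph recursively. A separator may be large, but we commit to links that tie all its nodes to $O(\log n/\varepsilon)$ *portals*. A dynamic program then needs to remember only the portals. The committed links come from a *reference tree* supplied by Corollary 8. Each node is involved with small probability, except for a constant number of *apex* nodes, and we try all ways of upgrading these.

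Committing may raise the weight above $D$. We show that the excess is a small fraction of what a constant factor more money could save. Lemma 4 then removes it at small cost.

We use three known results. Let $\mathcal L(\lambda)$ be the class of graphs in every minor of which each ball of radius $t$ has treewidth at most $\lambda t$, for all $t$. The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersections with neighboring bags turned into cliques.

**Theorem 9 ([Gro03, Section 4])** *There are constants $\lambda,\nu$ such that every $K_h$-minor-free graph has a tree decomposition in which each torso belongs to $\mathcal L(\lambda)$ after at most $\nu$ nodes are deleted. The decomposition and these nodes can be found in polynomial time.*

Let $\Gamma_t$ be the $t\times t$ grid, triangulated by parallel diagonals, with one corner joined to the whole boundary. An *apex graph* is one that becomes planar after deleting one vertex.

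**Theorem 10 ([FGT11])** *For each apex graph $H_0$ there is a constant $c_0$ such that every connected $H_0$-minor-free graph of treewidth at least $c_0t$ can be contracted to $\Gamma_t$.*

A subfamily *represents* a family of weighted partitions of a set $P$ if, for every partition $\pi'$, it preserves the least weight of a member $\pi$ with $\pi\vee\pi'=\{P\}$. Here $\vee$ denotes the finest common coarsening.

**Theorem 11 ([BC+15, Section 3.2])** *Every family $\mathcal A$ has a representing subfamily of size at most $2^{|P|}$, computable with $|\mathcal A|2^{O(|P|)}$ operations. Representation is preserved by taking unions, by adding a constant to all weights, by forming all pairwise joins with added weights, and by restricting to a subset after discarding the partitions with a block that misses it.*

### 5.2 Algorithm and Performance Guarantee

**Theorem 12** *Fix $h$. For $0<\varepsilon\le1$, there is a randomized algorithm with performance $(1+\varepsilon,1)$ on $K_h$-minor-free networks. It runs in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

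Let $\eta=\Theta(\varepsilon)$ be sufficiently small, with $1/\eta$ an integer. Optima with fewer than $1/\eta$ nodes are found by enumeration. Otherwise, guess the $1/\eta$ most expensive nodes of an optimum, and let $\beta\le\eta\,\mathrm{OPT}$ be the least of their costs. Buy them, reset their costs to zero, and forbid all other nodes costing more than $\beta$.

If $\beta=0$, an MST computation finishes the task. Otherwise, round the costs up to multiples of $\beta/n$, which adds at most $\beta$ to any solution. Take $\beta/n$ as the unit.

From now on, all usable nodes have integer costs at most $n$, and $\mathrm{OPT}$ refers to this modified instance. We may assume $\mathrm{OPT}\in\{1,\dots,n^2\}$, and we guess its value. It suffices to find a tree of weight at most $D$ and cost at most
$$(1+O(\eta))\,\mathrm{OPT}+3n.\tag{3}$$

Let $\alpha$ be the factor of Corollary 8 for graphs with no subdivision of $K_{h+1}$, and let $\gamma$ be the constant of Lemma 13 below. Put
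$$r:=2\lceil\log_{4/3}n\rceil,\qquad\delta:=\frac{\eta}{2r(16\alpha+6)},\qquad k:=\lceil4\gamma/\delta\rceil .$$
Thus $k=O(\log n/\varepsilon)$, $\delta\le1/12$ and $k\ge6\gamma$.

> **ALGORITHM SCHEME**
>
> 1. Build the hierarchy of regions to depth $r$ (Section 5.4).
> 2. Find a lightest valid plan for the root among those with total bill at most $(1+\eta)\mathrm{OPT}$ (Section 5.5). Let $T_1$ be a tree contained in its links.
> 3. Obtain $T_2$ from Corollary 8 with budget $(2+16\alpha)\mathrm{OPT}$.
> 4. Combine $T_1$ and $T_2$ by Lemma 4 with $p=1/\eta$. If Step 2 found no plan, or the result weighs more than $D$, return $T_2$ instead.

### 5.3 Finding a good separator

**Lemma 13** *There is a constant $\gamma\ge1$ with the following property. Given $M\subseteq U\subseteq V$, one can compute a set $A\subseteq U$ of at most $\nu$* apex nodes. *Afterwards, suppose that we are given an integer $k\ge\gamma$, a set $P\subseteq U$ with $|P|\le k^2$, a spanning forest $F$ of $G[U]$ whose components all meet $P$, and weights $w\ge0$ on $U$. Then one can compute $Q,N\subseteq U$ and $S\subseteq E(F)$ such that:*

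1. *$A\subseteq Q$, $|Q|\le\gamma k$, and $N\cap(A\cup P)=\emptyset$.*
2. *Every edge of $S$ has one end in $N$ and the other in $N\cup A$. Every node of $N$ is joined to $Q$ by a path in $S$.*
3. *Every component of $G[U]-(Q\cup N)$ contains at most $|M|/2$ nodes of $M$.*
4. *$w(N)\le\gamma\,w(U)/k$.*

*The running time is $2^{O(k)}$ times a polynomial.*

**Proof.** Apply Theorem 9 to $G[U]$. Choose a bag $V_0$ such that each component of $G[U]-V_0$ contains at most half of $M$. The neighbors of each such component form a clique in the torso $G_0$ of $V_0$. Let $A$ be the deleted set for this torso, so that $G_0-A\in\mathcal L(\lambda)$.

The *trace* of a set is its intersection with $V_0$. A connected subset of $U\setminus A$ has a trace that is empty or connected in $G_0-A$.

*Contracting pieces.* Root each component of $F$ at a node of $P$. Repeatedly select a lowest node whose remaining subtree weighs more than $w(U)/k^2$, and remove that subtree. Let $Z$ consist of the selected nodes together with $A\cup P$. Then $|Z|=O(k^2)$.

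Call the components of $F-Z$ *pieces*. Each piece weighs at most $w(U)/k^2$ and has a parent in $Z$. It is *loose* if its parent lies in $A$.

Obtain $H\in\mathcal L(\lambda)$ from $G_0-A$ by contracting the trace of each piece that meets $V_0$. For $z\in Z\setminus A$, the *cluster* of $z$ is the set of vertices of $H$ that come from $z$ or from pieces with parent $z$. If $z\in V_0$, then $z$ is adjacent to the rest of its cluster. If $z\notin V_0$, the cluster is a clique, because any two of its pieces form a connected set together with $z$. Every vertex of $H$ is a loose piece or lies in a cluster.

*Reducing the treewidth.* Run breadth first search in each component of $H$. Let $I_j$ be the set of vertices whose depth is $j$ modulo $k$. Then $\mathrm{tw}(H-I_j)\le\lambda k$, as one sees by contracting all layers that precede a component of $H-I_j$.

A cluster meets at most three layers. By averaging, there is a $j$ such that the pieces in $I_j$ weigh at most $3w(U)/k$ and the number $s$ of clusters meeting $I_j$ is at most $9|Z|/k=O(k)$. Let $\Lambda$ be the set of loose pieces in $I_j$, and put $H':=H-\Lambda$. Deleting the $s$ clusters from $H'$ leaves a subgraph of $H-I_j$.

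We claim that $\mathrm{tw}(H')=O(k)$. Suppose that a component of $H'$ contracts to $\Gamma_t$. The image of a cluster lies in the closed neighborhood of one vertex. It therefore meets the inner $(t-2)\times(t-2)$ grid in at most three rows and three columns. At least $t-2-3s$ rows, and as many columns, of that grid avoid all $s$ images. They yield a grid minor of that order in $H-I_j$, so $t\le\lambda k+3s+3$. The class $\mathcal L(\lambda)$ excludes an apex graph as a minor, namely a sufficiently large grid with a universal vertex. Theorem 10 now proves the claim.

*Separating.* For each component $C$ of $G[U]-V_0$, add to $H'$ a vertex $x_C$. Join it to the vertices of $H'$ whose traces contain a neighbor of $C$. These form a clique of size at most $\lambda+1$, so the treewidth remains $O(k)$. Give $x_C$ mass $|M\cap C|$. The mass of any other vertex is the number of nodes of $M$ in its trace.

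A tree decomposition of width $O(k)$ can be found within the stated time [RS95]. Removing one of its bags $\Sigma$ leaves components of mass at most $|M|/2$. Replace each $x_C\in\Sigma$ by its neighbors. This isolates $x_C$, so the bound on the masses persists, and $|\Sigma|=O(k)$.

Let $N$ be the union of the entire pieces in $\Lambda\cup\Sigma$. Let $Q$ consist of $A$, the nodes of $Z$ in $\Sigma$, and one node of each piece in $\Sigma$. Let $S$ consist of the forest edges inside the pieces of $\Lambda\cup\Sigma$ and the edges from the pieces of $\Lambda$ to their parents.

Properties 1 and 2 hold by construction. Each component of $G[U]-(Q\cup N)$ maps into one component left by $\Sigma$, which gives property 3. Finally,
$$w(N)\le3w(U)/k+|\Sigma|\,w(U)/k^2=O(w(U)/k).\qquad\square$$

The weights that matter depend on the unknown optimum. We remove this dependence by Blackwell's averaging argument [Bla56].

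**Lemma 14** *Within the same time bound, one can sample $(Q,N,S)$ with properties 1–3 so that $|N|\le4\gamma|U|/k$ always holds and $\Pr[v\in N]\le4\gamma/k$ for every $v$.*

**Proof.** Start with $x=0\in\mathbb R^U$. In each round, apply Lemma 13 with $w=x^+$, the positive part of $x$, and add $u:=\mathbf 1_N-(\gamma/k)\mathbf 1$ to $x$. Property 4 says that $\langle x^+,u\rangle\le0$. Hence
$$\|(x+u)^+\|^2\le\|x^++u\|^2\le\|x^+\|^2+n.$$
After $t=nk^2$ rounds, every coordinate of $x$ is at most $t/k$. So each node lies in $N$ in at most a $2\gamma/k$ fraction of the rounds. At least half of the rounds have $|N|\le4\gamma|U|/k$. Choose one of these uniformly. □

### 5.4 The Hierarchy of Regions

A *region* is a tuple $(U,P,O,B)$. It consists of a node set $U$, portals $P\subseteq U$, a set $O$ of previously committed edges of $G[U]$, and a budget $B$. The root is $(V,\{v_0\},\emptyset,\mathrm{OPT})$, where $v_0$ is arbitrary. Every region of depth less than $r$ is expanded as follows.

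> **PROCEDURE EXPAND**
>
> Put $M:=P$ at even depth and $M:=U$ at odd depth. Compute $A$ by Lemma 13. For every $A^+\subseteq A$ do:
>
> 1. Form a *reference network* from the links in $G[U]$, which we call *real*.
>    - Let $L$ be the set of real links with an end in $P\setminus A$. Remove all requirements from these links.
>    - Then forbid $A\setminus A^+$, and give $A^+$ cost zero.
>    - Add a new node adjacent to $P$. On its edges, and on the edges of $O$, add dummy links of weight zero that require nothing.
> 2. Apply Corollary 8 with budget $B$ to obtain the *reference tree*. Deleting the new node leaves a forest $F$.
> 3. Sample $(Q,N,S)$ by Lemma 14, independently of all other samples. Drop the dummy links from $S$, since their edges already lie in $O$. The remaining links, with their true requirements, are *committed*.
> 4. Put $X:=Q\cup N$. Group the components of $G[U]-X$ into two sides, each containing at most $2|M|/3$ nodes of $M$. Let $U_j$ be side $j$ together with $X$. Put $P_j:=(P\cup Q)\cap U_j$, and let $O_j$ consist of the edges of $O\cup S$ inside $U_j$.
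> 5. For $j=1,2$, create the children $(U_j,P_j,O_j,B)$ and $(U_j,P_j,O_j,B/4)$.

By properties 1 and 2, no link of $L$ is committed in this step, and
$$R(S)\subseteq N\cup A^+.\tag{4}$$
This is why the reference tree need not depend on which non-apex portals are upgraded.

A *boundary node* of a region is a node of $U$ that equals $v_0$ or lies in the separator $X$ used at a proper ancestor. Portals and ends of edges of $O$ are boundary nodes. A node of $U$ that is not a boundary node has all its neighbors in $U$.

**Lemma 15** *The procedure is well defined and creates $n^{O(1)}$ regions. In every region, $|P|\le6\gamma k$, and each boundary node is joined to a portal by a path in $O$. Regions of depth $r$ have $O(k)$ nodes.*

**Proof.** We argue by induction on the depth. A node of $X$ is joined to $Q$ by edges of $O\cup S$ inside $X$. For an older boundary node of a child, follow its old path until it reaches a portal or meets $X$. This proves the claim about paths.

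Since $G$ is connected, every component of $G[U]$ contains a boundary node and hence a portal. So the reference network is connected. It has no $K_{h+1}$ minor, and Corollary 8 applies with factor $\alpha$.

Put $q:=\gamma k$, and note that $P\cap X\subseteq Q$. An expansion at even depth turns $|P|\le6q$ into $|P_j|\le5q$. One at odd depth turns $|P|\le5q$ into $|P_j|\le6q$. In particular, $|P|\le k^2$ throughout.

At odd depth we also have $|U_j|\le\frac23|U|+\delta|U|+q\le\frac34|U|+q$. Thus $|U|\le4q+1$ at depth $r$. Finally, each region has at most $4\cdot2^\nu$ children. □

### 5.5 Dynamic Programming

A *plan* for a region of depth $r$ is a set of links in $G[U]$. A plan for any other region consists of a choice of $A^+$, one of the corresponding children on each side, and a plan for each of these two children. Its links are those of the two subplans together with $S$. Its weight is their total weight, counted with multiplicity.

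Let $Y$ be the set of portals required by the links of a plan. At depth $r$, its *bill* $b$ is the cost of the required nodes outside $P$. At smaller depth, with indices referring to the subplans,
$$b:=b_1+b_2+c\big((Y_1\cup Y_2\cup R(S))\setminus P\big).$$
The *total bill* $b+c(Y)$ is at least the cost of the links.

A plan is *valid* if its links, together with $O$, join every node of $U$ to a portal. The components then induce a partition $\pi$ of $P$. At the root, validity means that the links connect $V$.

**Lemma 16** *Step 2 of Algorithm Scheme takes time $2^{O(k)}$ times a polynomial.*

**Proof.** The graph formed by a plan and $O$ is the union of the corresponding graphs of its subplans. These meet only in $X$, and every node of $X$ is joined to $Q$ by a path common to both. Hence a plan is valid exactly when both subplans are valid and every block of $\pi_1\vee\pi_2$ meets $P$. In that case, $\pi$ is the restriction of $\pi_1\vee\pi_2$ to $P$.

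For each region, each $Y\subseteq P$ and each integer $b\le2\,\mathrm{OPT}$, consider the weighted partitions of the valid plans. The recurrence just described uses only the operations of Theorem 11. We may therefore keep a representing subfamily of size $2^{O(k)}$, with a plan for each member.

A region of depth $r$ has $O(k)$ nodes and, being $K_h$-minor-free, $O(k)$ edges. We may assume that each edge carries at most four links, one for each requirement. So its plans can be enumerated. □

### 5.6 Potential Function Argument

Let $D-\sigma$ be the least weight of a tree of cost at most $(2+16\alpha)\mathrm{OPT}$. Then $\sigma\ge0$.

**Lemma 17** *With probability at least $1/2$, the root has a valid plan of total bill at most $(1+\eta)\mathrm{OPT}$ and weight at most $D+\eta\sigma$.*

**Proof.** Fix an optimal tree $T^*$ and put $W^*:=R(T^*)$. For a region $a$, let $c_a^*:=c(W^*\cap(U_a\setminus P_a))$.

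Starting at the root, always choose $A^+=A\cap W^*$. On each side, choose the child with budget $B/4$ if its $c^*$-value is at most $B/4$, and the other child otherwise. Since $U_j\setminus P_j\subseteq U\setminus P$, we always have $c_a^*\le B_a$. *Level $i$* consists of the chosen regions of depth $i$. These cover all nodes and edges, and a node lying in two of them is a boundary node of both.

Let $S_i$ be the multiset of links committed at level $i$, and $S_{<i}$ the multiset of those committed earlier. Our potential is
$$D_i:=d(S_{<i})+m(T^*,S_{<i}).$$
Initially $D_0=d(T^*)\le D$.

*Change of the potential.* Fix the samples above level $i$. For a region $a$ of level $i$, let $F_a$ be the set of real links in its reference tree. Let $F'$ be the multiset union of the sets $F_a\setminus L_a$, so that $S_i\subseteq F'$. Define $\theta$ on $F'$ by Lemma 3(b), applied with $T^*$ and $S_{<i}$. It does not depend on the samples at level $i$. We claim that
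$$\theta(F')\le0.\tag{5}$$

Let $J$ be the set of all pairs of boundary nodes of level $i$. It contains the edges of $S_{<i}$. Put $\bar L:=\bigcup_aL_a$, and let $E^*\subseteq T^*\cup\bar L$ be an inclusion-minimal set attaining $m(T^*\cup\bar L,J)$. Every link of $E^*$ has a non-boundary end, so it lies in exactly one region $a$. If it belongs to $\bar L$, it therefore belongs to $L_a$.

The part $E_a^*$ in region $a$ joins every node of $U_a$ to a boundary node. By Lemma 15, it connects the reference network once the dummy links are added. All its links are available in that network, and they cost at most $c_a^*\le B_a$ there. Corollary 8 gives $d(F_a)\le d(E_a^*)$, so
$$m(T^*\cup\bar L,J)\ge\sum_ad(F_a).$$
On the other hand, the sets $F_a$ and $J$ together connect $V$, so
$$m(T^*\cup\bar L,J\cup F')\le\sum_ad(F_a\cap L_a).$$
Subtracting and using Lemma 3(a), we obtain $m(T^*,S_{<i})-m(T^*,S_{<i}\cup F')\ge d(F')$. This is (5).

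Write $\theta^+:=\max(\theta,0)$. Define the losses in weight and in cost at level $i$ by
$$\omega_i:=\theta^+(S_i),\qquad\phi_i:=\sum_a\big(c(W^*\cap N_a)+c(R(S_a)\setminus A_a)\big).$$
Lemma 3(b) gives $D_{i+1}\le D_i+\omega_i$. Call level $i$ *good* if
$$\sum_{j<i}\phi_j\le\eta\,\mathrm{OPT}\qquad\text{and}\qquad\sum_{j<i}\omega_j\le\eta\sigma .$$
We bound the expected losses at a good level, conditioned on all earlier samples.

*Loss in cost.* The two chosen children of a region $a$ satisfy
$$c_1^*+c_2^*+c\big(W^*\cap(Q_a\setminus P_a)\big)\le c_a^*+c(W^*\cap N_a).\tag{6}$$
Hence $\sum_ac_a^*\le2\,\mathrm{OPT}$ at every good level.

The budget of a chosen child is at most four times its $c^*$-value plus a quarter of its parent's budget. So the total budget of a good level is at most $8\,\mathrm{OPT}$ plus half that of the preceding level. By induction, it is at most $16\,\mathrm{OPT}$.

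The nodes of $R(F_a\setminus L_a)$ outside $A_a$ cost at most $\alpha B_a$. Each node lies in $N_a$ with probability at most $\delta$. By (4),
$$\mathbb E[\phi_i]\le\delta(2+16\alpha)\mathrm{OPT}.\tag{7}$$

*Loss in weight.* Since $A_a^+\subseteq W^*$ in every chosen region, the same estimates show that $T^*\cup S_{<i}\cup F'$ costs at most $(2+16\alpha)\mathrm{OPT}$. Let $F^-$ consist of the links of $F'$ with $\theta<0$. By Lemma 3(b), the set $T^*\cup S_{<i}\cup F^-$ contains a tree of weight at most $D_i+\theta(F^-)$. The definition of $\sigma$ yields
$$D-\sigma\le D_i+\theta(F^-)\le D+\eta\sigma+\theta(F^-).$$
Together with (5), this gives $\theta^+(F')\le-\theta(F^-)\le2\sigma$. A link of $F_a$ is committed only if one of its two ends lies in $N_a$. Therefore
$$\mathbb E[\omega_i]\le4\delta\sigma.\tag{8}$$

*Conclusion.* Sum each of the two losses over the good levels $i<r$. If level $r$ is not good, one of these sums exceeds its limit. By (7), (8) and Markov's inequality, this has probability at most $r\delta(16\alpha+6)/\eta=1/2$. (If $\sigma=0$, the loss in weight vanishes at every good level.)

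Suppose that level $r$ is good. Take a subset of $T^*$ attaining $m(T^*,S_{<r})$, and assign each of its links to one region of level $r$ that contains it. This defines a valid plan for the root, of weight $D_r\le D+\eta\sigma$.

By (4) and induction, $Y\subseteq W^*$ in every subplan. So the last term of the bill at a region $a$ is at most
$$c\big(W^*\cap(Q_a\setminus P_a)\big)+c\big(R(S_a)\setminus A_a\big).$$
The bill of a region $a$ of level $r$ is at most $c_a^*$. Summing with (6), the total bill is at most $\mathrm{OPT}+\sum_{i<r}\phi_i\le(1+\eta)\mathrm{OPT}$. □

**Proof of Theorem 12.** We have $d(T_2)\le D-\sigma$ and $c(T_2)\le\alpha(2+16\alpha)\mathrm{OPT}$. In particular, the output is always feasible. In the event of Lemma 17, the tree given by Lemma 4 weighs at most
$$(1-\eta)(D+\eta\sigma)+\eta(D-\sigma)\le D.$$
It costs at most $\big(1+\eta+2\eta\alpha(2+16\alpha)\big)\mathrm{OPT}+3n$, which is (3). The time bound follows from Lemmas 14–16, since $2^{O(k)}=n^{O(1/\varepsilon)}$. □

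## 6 Hardness Result and the Classification

**Lemma 18** *From a connected graph $H$ one can construct in polynomial time an instance of the upgrading MST problem, on a subdivision of $H$ and with unit costs, whose optimum is the size of a minimum vertex cover of $H$.*

**Proof.** Fix a spanning tree of $H$, and give its edges the weights $(d_0,d_1,d_2)=(1,0,0)$. Subdivide each of the other $s$ edges once, and give both halves the weights $(3,2,2)$. Put $D:=2s$.

After any upgrade, an MST consists of the fixed tree and a lighter half of each subdivided edge. It weighs at most $D$ exactly when every edge of $H$ has an upgraded end or an upgraded subdivision node. An upgraded subdivision node can be replaced by an end of its edge. □

**Theorem 19 (Classification)** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and allow randomized algorithms. Let $\mathcal C$ be a class of graphs closed under topological minors. The upgrading MST problem on $\mathcal C$ has*

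1. *an FPTAS if and only if $\mathcal C$ has bounded treewidth;*
2. *a PTAS if and only if $\mathcal C$ excludes a minor;*
3. *a polynomial time constant factor approximation if and only if $\mathcal C$ is not the class of all graphs.*

**Proof.** We use the fact that a minor of maximum degree at most three is also a topological minor.

(1) Let the treewidth be bounded. Guess the largest node cost $\beta$ in an optimum, and forbid more expensive nodes. The case $\beta=0$ is an MST computation. Otherwise, round the costs up to multiples of $\varepsilon\beta/n$, which adds at most $\varepsilon\,\mathrm{OPT}$. The standard dynamic program stores the least weight for each bag, upgraded subset of the bag, connectivity partition of the bag and total rounded cost. There are $O(n^2/\varepsilon)$ cost values, so this is an FPTAS.

If the treewidth is unbounded, every planar graph is a minor of a member of $\mathcal C$ [RS86]. Hence $\mathcal C$ contains all planar graphs of maximum degree three. By Lemma 18, an FPTAS would solve vertex cover exactly on these graphs, which is NP-hard [GJ77].

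(2) Sufficiency is Theorem 12. If $\mathcal C$ excludes no minor, it contains all graphs of maximum degree three. Vertex cover is APX-hard on these graphs [AK00], so Lemma 18 rules out a PTAS.

(3) If $\mathcal C$ omits a graph with $h$ nodes, then no member contains a subdivision of $K_h$, and Theorem 5 applies. On the class of all graphs, Lemma 18 of [KM+99] turns a constant factor approximation into one for minimum dominating set. That problem is NP-hard to approximate within any constant factor [DS14]. □
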